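# A NOTE ON THE CHOICE OF WEIGHTS IN THE MULTIPLE-SET SPLIT CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the gradient projection algorithm for the multiple-set split convex feasibility problem in Hilbert space depends on its weights and step size. For consistent problems we prove a sharp stability estimate which is uniform in the number of iterations and needs no regularity assumption. For possibly inconsistent problems in separable spaces, with at least two weights, we characterize the sets of weights for which all orbits converge weakly and in norm.

*2020 Mathematics Subject Classification.* 47H09, 47J26, 90C25, 90C31.

*Key words and phrases.* Fejér monotonicity, Hilbert space, norm convergence, split feasibility problem, stability, Thompson metric.

---

Let $H,H_1,\dots,H_m$ be real Hilbert spaces. Suppose that we are given nonzero bounded linear operators $T_j:H\to H_j$, nonempty closed convex sets $Q_j\subset H_j$, and a nonempty closed convex set $\Omega\subset H$. The *multiple-set split convex feasibility problem* asks for a point of

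$$Z:=\{x\in\Omega \mid T_jx\in Q_j,\ 1\le j\le m\}. \tag{1}$$

It is called *consistent* if $Z\neq\emptyset$. A constraint imposed in $H$ itself is the case $T_j=I$, so (1) covers the problem of Masad and Reich [9], which grew out of [5].

We write $P_C$ for the nearest point projection onto $C$ and $d(\cdot,C)$ for the distance to $C$. Set $R_jx:=T_jx-P_{Q_j}T_jx$. The algorithm of [5] and [9] uses positive weights $\alpha_1,\dots,\alpha_m$ and minimizes

$$f_\alpha(x):=\frac12\sum_{j=1}^m\alpha_j|R_jx|^2$$

over $\Omega$ by projected gradient steps of size $s\in(0,2/L(\alpha))$, where $L(\alpha):=\sum_j\alpha_j\|T_j\|^2$. Only the products $\lambda_j=s\alpha_j$ enter. Thus the algorithm iterates

$$U_\lambda x:=P_\Omega\Big(x-\sum_{j=1}^m\lambda_jT_j^*R_jx\Big),\qquad \lambda\in\Lambda:=\{\lambda\in(0,\infty)^m\mid L(\lambda)<2\}. \tag{2}$$

We use the following facts from [9]. The mapping $U_\lambda$ is averaged, hence nonexpansive, and its fixed points are the minimizers of $f_\alpha$ over $\Omega$. If there is a minimizer, each orbit of $U_\lambda$ converges weakly to one. Otherwise each orbit tends to infinity in norm. In the consistent case the set of minimizers is $Z$. Even then, convergence in norm may fail [3].

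These facts hold for every choice of weights, but they do not compare two choices. How much do the weights matter?

For a consistent problem we show that a small relative change of the weights moves the entire orbit, and its limit, by a proportionally small amount (Theorem 1). Whether all orbits converge in norm does not depend on the weights at all (Theorem 4). Locally, the limit is a Lipschitz function of $\lambda$ and need have no further regularity (Theorem 8). Without consistency, both the stability and the independence can fail, and Theorem 9 describes the possible sets of convergence.

The nearest earlier work is of two kinds. The papers [8] and [15] study how the solution set responds to changes in the data, whereas a change of weights leaves $Z$ untouched. The theory of inexact orbits (see [9] and [2]) handles summable errors. If $U_\mu$ is regarded as an inexact version of $U_\lambda$, the errors are bounded by multiples of the residuals $|R_jx_n|$. In general these are only known to be square summable, so the resulting bound on the distance between the two orbits grows like $\sqrt n$. We know of no earlier bound for (2) which is independent of $n$ and of the geometry of the sets.

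To state ours, let $\mathcal H:=H_1\oplus\dots\oplus H_m$. Put $Tx:=(T_jx)_j$ and $Rx:=(R_jx)_j$, and define operators on $\mathcal H$ by

$$D_\lambda w:=(\lambda_jw_j)_j,\qquad M_\lambda:=2D_\lambda^{-1}-TT^*.$$

The Cauchy–Schwarz inequality gives $|T^*w|^2\le L(\lambda)\sum_j|w_j|^2/\lambda_j$, and so

$$M_\lambda\ge(2-L(\lambda))D_\lambda^{-1}. \tag{3}$$

Hence $M_\lambda$ is positive and invertible for $\lambda\in\Lambda$. Given $\lambda,\mu\in\Lambda$, let $\kappa\ge1$ be the least number such that $\kappa^{-1}M_\lambda\le M_\mu\le\kappa M_\lambda$. In other words, $\log\kappa$ is the Thompson distance [14] between these two operators. Set

$$\theta:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q:=\max_j\max\Big\{\frac{\lambda_j}{\mu_j},\frac{\mu_j}{\lambda_j}\Big\},\qquad \ell:=\max\{L(\lambda),L(\mu)\}.$$

**Theorem 1.** *Assume that $Z\neq\emptyset$. Let $\lambda,\mu\in\Lambda$, $x_n=U_\lambda^nx_0$ and $y_n=U_\mu^ny_0$. Then for each $z\in Z$, the sequence*

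$$|x_n-y_n|^2+\theta^2|x_n+y_n-2z|^2 \tag{4}$$

*is nonincreasing. If $x_0=y_0$, then*

$$\sup_n|x_n-y_n|\le2\theta\,d(x_0,Z)\le\frac{q-1}{2-\ell}\,d(x_0,Z), \tag{5}$$

*and the same bounds hold for the distance between the two weak limits.*

For example, if $\ell\le1$ and $q\le1.01$, then no iterate moves by more than one percent of $d(x_0,Z)$. The proof rests on two lemmata, neither of which requires consistency.

**Lemma 2.** *For all $\lambda,\mu\in\Lambda$, we have $2\theta\le(q-1)/(2-\ell)$.*

*Proof.* By (3),

$$M_\mu-M_\lambda=2(D_\mu^{-1}-D_\lambda^{-1})\le2(q-1)D_\lambda^{-1}\le\frac{2(q-1)}{2-\ell}M_\lambda,$$

and the same holds with $\lambda$ and $\mu$ interchanged. Hence $\kappa-1\le2(q-1)/(2-\ell)$. Finally, $2\theta=2(\kappa-1)/(\sqrt\kappa+1)^2\le(\kappa-1)/2$. □

Put

$$\varepsilon_\lambda(x):=|M_\lambda^{1/2}D_\lambda Rx|,\qquad c:=\frac12\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big)=\frac{1+\theta^2}{1-\theta^2}.$$

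**Lemma 3.** *For all $\lambda,\mu\in\Lambda$ and $x,y\in H$,*

$$|U_\lambda x-U_\mu y|^2\le|x-y|^2-\varepsilon_\lambda(x)^2-\varepsilon_\mu(y)^2+2c\,\varepsilon_\lambda(x)\varepsilon_\mu(y). \tag{6}$$

*Proof.* Let $a:=D_\lambda Rx$, $b:=D_\mu Ry$ and

$$u_j:=P_{Q_j}T_jx-P_{Q_j}T_jy=T_j(x-y)-(R_jx-R_jy).$$

The variational characterization of $P_{Q_j}$ gives $\langle R_jx,u_j\rangle\ge0$ and $\langle R_jy,u_j\rangle\le0$. Since these inequalities hold separately, we may multiply them by different positive numbers. We obtain $\langle\lambda_jR_jx-\mu_jR_jy,u_j\rangle\ge0$, and summing over $j$,

$$\langle a-b,T(x-y)\rangle\ge\langle a-b,D_\lambda^{-1}a-D_\mu^{-1}b\rangle.$$

As $P_\Omega$ is nonexpansive, it follows that

$$\begin{aligned}|U_\lambda x-U_\mu y|^2&\le|x-y-T^*(a-b)|^2\\ &\le|x-y|^2-\langle a-b,M_\lambda a-M_\mu b\rangle\\ &=|x-y|^2-\varepsilon_\lambda(x)^2-\varepsilon_\mu(y)^2+\langle(M_\lambda+M_\mu)a,b\rangle.\end{aligned}$$

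The spectrum of $X:=M_\lambda^{-1/2}M_\mu M_\lambda^{-1/2}$ lies in $[1/\kappa,\kappa]$, so $\|X^{1/2}+X^{-1/2}\|\le2c$. The vectors $a':=M_\lambda^{1/2}a$ and $b':=X^{1/2}M_\lambda^{1/2}b$ have norms $\varepsilon_\lambda(x)$ and $\varepsilon_\mu(y)$, respectively. Therefore

$$\langle(M_\lambda+M_\mu)a,b\rangle=\langle(X^{-1/2}+X^{1/2})a',b'\rangle\le2c\,\varepsilon_\lambda(x)\varepsilon_\mu(y).\qquad\square$$

*Proof of Theorem 1.* A point $z\in Z$ is fixed by both mappings, and $Rz=0$. So (6) yields

$$|x_{n+1}-z|^2\le|x_n-z|^2-\varepsilon_\lambda(x_n)^2,\qquad|y_{n+1}-z|^2\le|y_n-z|^2-\varepsilon_\mu(y_n)^2. \tag{7}$$

It also yields

$$|x_{n+1}-y_{n+1}|^2\le|x_n-y_n|^2+(c-1)\big(\varepsilon_\lambda(x_n)^2+\varepsilon_\mu(y_n)^2\big).$$

Consequently, the sequence

$$|x_n-y_n|^2+(c-1)\big(|x_n-z|^2+|y_n-z|^2\big)$$

is nonincreasing. By the parallelogram law and the identity $(c-1)/(c+1)=\theta^2$, it equals $(c+1)/2$ times (4).

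If $x_0=y_0$ and $z=P_Zx_0$, the initial value of (4) is $4\theta^2d(x_0,Z)^2$. Together with Lemma 2, this gives (5). The assertion about the limits follows from the weak lower semicontinuity of the norm. □

The bound $2\theta$ is attained for every $\theta\in[0,1)$. Take $m=1$, $H=H_1=\Omega=\mathbb R$, $T_1=I$, $Q_1=(-\infty,0]$ and $x_0=1$, so that $M_\lambda=(2-\lambda)/\lambda$. For $\lambda=1-t$ and $\mu=1+t$, where $0\le t<1$, we have $\theta=t$, $x_1=t$ and $y_1=-t$.

If instead $\lambda=1$ and $\mu=1+t$, then the limits are $0$ and $-t$, and $t=2\theta/(1+\theta^2)$. Thus the factor $2$ cannot be lowered for the limits either, although this does not determine their best bound for a fixed $\theta$.

An unsymmetric use of (6) gives our next result. Its last step is the familiar almost-orbit argument (cf. [10]).

**Theorem 4.** *Assume that $Z\neq\emptyset$. If all orbits of $U_\mu$ converge in norm for one $\mu\in\Lambda$, then all orbits of $U_\lambda$ converge in norm for every $\lambda\in\Lambda$.*

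*Proof.* Maximizing the right-hand side of (6) over the number $\varepsilon_\mu(y)$, we get

$$|U_\lambda x-U_\mu y|^2\le|x-y|^2+(c^2-1)\varepsilon_\lambda(x)^2.$$

Let $x_n=U_\lambda^nx_0$. Then for all $N,i\ge0$,

$$|x_{N+i}-U_\mu^ix_N|^2\le(c^2-1)\sum_{n\ge N}\varepsilon_\lambda(x_n)^2=:\delta_N^2,$$

and $\delta_N\to0$ by (7). Since $(U_\mu^ix_N)_i$ converges in norm, $\limsup_{n,n'\to\infty}|x_n-x_{n'}|\le2\delta_N$ for each $N$. Hence $(x_n)$ is a Cauchy sequence. □

We turn to the converse questions. In all the constructions below, $H_j=H$ and $T_j=I$, so that $\Lambda=\{\lambda\in(0,\infty)^m\mid\sum_j\lambda_j<2\}$. We denote the standard basis of $\mathbb R^m$ by $e_1,\dots,e_m$, and set $\mathbf 1:=\sum_je_j$. Three more lemmata are needed.

**Lemma 5.** *Let $\Sigma\subset\mathbb R^m$ be bounded, let $E$ be a Hilbert space, and let $\varphi:\Sigma\to E$ be Lipschitz. Then there are $\gamma>0$ and $h:\Sigma\to\mathbb R$ such that the points*

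$$z_\lambda:=(2\gamma\lambda,0,0),\qquad p_\lambda:=(\gamma\lambda+2\gamma\mathbf 1,\,h(\lambda),\,\varphi(\lambda))$$

*of $\mathbb R^m\oplus\mathbb R\oplus E$ satisfy $\langle z_\lambda-p_\lambda,p_\mu-p_\lambda\rangle\le0$ for all $\lambda,\mu\in\Sigma$.*

*Proof.* Let $\gamma:=1+\operatorname{Lip}\varphi$ and $\xi_\lambda:=\gamma\lambda-2\gamma\mathbf 1$. The function $|\xi_\lambda|^2-|\varphi(\lambda)|^2$ is bounded and Lipschitz on $\Sigma$. Hence, for a large constant $h_0$,

$$h(\lambda):=\big(h_0^2+|\xi_\lambda|^2-|\varphi(\lambda)|^2\big)^{1/2}$$

is well defined and $1$-Lipschitz. The mapping $\psi_\lambda:=(h(\lambda),\varphi(\lambda))$ is then $\gamma$-Lipschitz, and $|\psi_\lambda|^2-|\xi_\lambda|^2$ is constant. Therefore

$$\begin{aligned}2\langle z_\lambda-p_\lambda,p_\mu-p_\lambda\rangle&=2\langle\xi_\lambda,\xi_\mu-\xi_\lambda\rangle-2\langle\psi_\lambda,\psi_\mu-\psi_\lambda\rangle\\&=|\psi_\mu-\psi_\lambda|^2-|\xi_\mu-\xi_\lambda|^2\le0.\qquad\square\end{aligned}$$

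We now recall Hundal's example [7]; see [4] for a recent simpler construction. There are a closed subspace $V$ and a closed convex cone $K$ in $\ell^2$, with $V\cap K=\{0\}$, and a sequence $w_{i+1}=P_VP_Kw_i$ in $V$ such that $\inf_i|w_i|>0$. Set $\rho:=d(\cdot,K)$ and

$$S_tv:=P_V\big(v-t(v-P_Kv)\big),\qquad v\in V,\quad0\le t\le1.$$

Each $S_t$ is positively homogeneous. We need the example to survive arbitrary underrelaxation.

**Lemma 6.** *We have $|S_tv|\le|v|$ for all $v\in V$ and $t\in[0,1]$. Moreover, there are a unit vector $w\in V$ and $\eta>0$ such that $|S_{t_n}\cdots S_{t_0}w|\ge\eta$ for every finite sequence $t_0,\dots,t_n$ in $[0,1]$.*

*Proof.* For $v,v'\in V$, we have $\langle v-P_Kv,v-v'\rangle\ge\rho(v)^2-\rho(v)\rho(v')$. Since $t^2\le t$, this gives

$$|S_tv-v'|^2\le|v-v'|^2-t\rho(v)^2+2t\rho(v)\rho(v'). \tag{8}$$

Taking $v'=0$ proves the first assertion and shows that $\sum_i\rho(w_i)^2<\infty$. We also have $\rho(S_tv)\le\rho(v)$, because $\rho$ is convex, $S_tv=(1-t)v+tP_VP_Kv$, and

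$$\rho(P_VP_Kv)\le|P_VP_Kv-P_Kv|\le|v-P_Kv|.$$

Let $2\eta:=\inf_i|w_i|$. After discarding finitely many terms, we may assume that $6\sum_i\rho(w_i)^2\le\eta^2$. Extend the given sequence $(t_n)$ by ones, and put $v_0:=w_0$ and $v_{n+1}:=S_{t_n}v_n$. Choose $0=n_0<n_1<\cdots$ so that the sum of the $t_n$ over each range $n_i\le n<n_{i+1}$ lies in $[1,2]$. By (8),

$$|v_{n+1}-w_i|^2\le|v_n-w_i|^2-\tfrac12t_n\rho(v_n)^2+2t_n\rho(w_i)^2.$$

Sum this over the $i$-th range and write $v:=v_{n_{i+1}}$. As $\rho(v_n)$ is nonincreasing, we obtain

$$|v-w_i|^2\le|v_{n_i}-w_i|^2-\tfrac12\rho(v)^2+4\rho(w_i)^2.$$

On the other hand, (8) applied to $w_{i+1}=S_1w_i$ gives

$$|w_{i+1}-v|^2\le|w_i-v|^2+\tfrac12\rho(v)^2+2\rho(w_i)^2.$$

Thus $|v_{n_i}-w_i|^2$ increases by at most $6\rho(w_i)^2$ when $i$ is replaced by $i+1$. Hence $|v_{n_i}-w_i|\le\eta$ and $|v_{n_i}|\ge\eta$ for all $i$. Since $|v_n|$ is nonincreasing, $|v_n|\ge\eta$ for all $n$. It remains to divide $w_0$ and $\eta$ by $|w_0|$. □

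Let $\Gamma:=\{(\tau,v)\in\mathbb R\oplus\ell^2\mid\rho(v)\le\tau\}$. This set is closed and convex.

**Lemma 7.** *If $\tau\ge0$, then the second component of $P_\Gamma(\tau,v)$ is $v-t(v-P_Kv)$ for some $t\in[0,1/2]$.*

*Proof.* We may assume that $\delta:=(\rho(v)-\tau)/2>0$. Let $t:=\delta/\rho(v)\le1/2$. The point $(\tau+\delta,\,v-t(v-P_Kv))$ belongs to $\Gamma$ and lies at distance $\sqrt2\,\delta$ from $(\tau,v)$. No point $(\tau',v')\in\Gamma$ is nearer, because $2\delta\le|v-v'|+|\tau-\tau'|$. □

For a fixed starting point we can now say exactly what happens.

**Theorem 8.** *Consider consistent problems with $m\ge1$ constraints and $T_1=\dots=T_m=I$.*

(a) *Let $\Sigma\subset\Lambda$ be nonempty and compact, and let $\varphi$ map $\Sigma$ into a Hilbert space $E$. There exist such a problem in a Hilbert space $H\supset E$ and a point $x_0\in H$ with*

$$P_E\big(\text{weak-}\lim\nolimits_nU_\lambda^nx_0\big)=\varphi(\lambda)\quad\text{for all }\lambda\in\Sigma$$

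*if and only if $\varphi$ is Lipschitz.*

(b) *Let $F\subset\Lambda$. There exist such a problem and a point $x_0$ with*

$$F=\{\lambda\in\Lambda\mid(U_\lambda^nx_0)_n\text{ converges in norm}\}$$

*if and only if $F$ is closed in $\Lambda$.*

*Proof.* By (5), the mapping $\lambda\mapsto(U_\lambda^nx_0)_n\in\ell^\infty(H)$ is Lipschitz on compact subsets of $\Lambda$, and so is the weak limit. The norm convergent sequences form a closed subspace of $\ell^\infty(H)$. This proves that both conditions are necessary.

For sufficiency in (a), apply Lemma 5 and let $H:=\mathbb R^m\oplus\mathbb R\oplus E$. Let $Q_j$ be the half-space on which the $j$-th coordinate is at least $2\gamma$, and let $\Omega$ be the closed convex hull of $\{p_\lambda\mid\lambda\in\Sigma\}$. Then $Z=\Omega$. For $\lambda\in\Sigma$, Lemma 5 shows that $U_\lambda0=P_\Omega z_\lambda=p_\lambda$. So the orbit of $0$ stops at $p_\lambda$, whose $E$-component is $\varphi(\lambda)$.

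For sufficiency in (b), let $g(\lambda):=\min\{1,d(\lambda,F)\}$, with $g\equiv1$ if $F=\emptyset$. Apply Lemma 5 with $\Sigma=\Lambda$, $E=\mathbb R$ and $\varphi=g-1$. Write the points of $H:=\mathbb R^m\oplus\mathbb R\oplus\mathbb R\oplus\ell^2$ as $(y,u,\tau,v)$, and set

$$Q_1:=\{y_1\ge2\gamma,\ (\tau,v)\in\Gamma\},\qquad Q_j:=\{y_j\ge2\gamma\}\quad(j\ge2).$$

Let $\Omega$ be the closed convex hull of the points

$$\pi_\mu(v):=(\gamma\mu+2\gamma\mathbf 1,\,h(\mu),\,0,\,v),\qquad\mu\in\Lambda,\quad v\in V,\quad|v|\le g(\mu).$$

Each $\pi_\mu(0)$ is a solution. Every solution has $\tau=0$, and hence $v\in V\cap K=\{0\}$.

Start at $x_0:=(0,0,1,w)$, with $w$ as in Lemma 6. Since $(1,w)\in\Gamma$, the gradient step leads to $x':=(2\gamma\lambda,0,1,w)$. Put $x_1:=\pi_\lambda(g(\lambda)w)$. For each of the points $\pi_\mu(v)$ above, we have $\langle w,v\rangle\le g(\mu)$. As $g(\lambda)\le1$, it follows that

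$$\langle x'-x_1,\pi_\mu(v)-x_1\rangle\le\langle z_\lambda-p_\lambda,p_\mu-p_\lambda\rangle\le0.$$

Thus $U_\lambda x_0=x_1$. If $\lambda\in F$, then $x_1$ is a solution and the orbit stops.

Suppose that $\lambda\notin F$. We claim that $x_n=\pi_\lambda(v_n)$ for $n\ge1$, where $v_{n+1}=S_{t_n}v_n$ for some $t_n\in[0,1]$. Indeed, the gradient step at $\pi_\lambda(v_n)$ changes only $(\tau,v)$. By Lemma 7 and the inequality $\lambda_1<2$, projecting the result onto the subspace $Y:=\{\tau=0,\ v\in V\}$ gives a point $\pi_\lambda(S_{t_n}v_n)$. This point belongs to $\Omega$, because $|S_{t_n}v_n|\le|v_n|\le g(\lambda)$. Since $\Omega\subset Y$, it equals $x_{n+1}$, which proves the claim.

Lemma 6 now gives $|v_n|\ge g(\lambda)\eta>0$. The weak limit of $(x_n)$ has $v=0$, so the convergence is not in norm. □

We now drop the assumption of consistency. The limit, when it exists, is then a weighted least-squares solution (cf. [6]). Let $\Delta:=\{\alpha\in(0,\infty)^m\mid\sum_j\alpha_j=1\}$. Fix $\omega\in(0,2)$ and run the algorithm with the step size $s=\omega/L(\alpha)$. Denote by $\mathcal W$ the set of those $\alpha\in\Delta$ for which all orbits converge weakly, and by $\mathcal N$ the set of those for which all orbits converge in norm. For a consistent problem, $\mathcal W=\Delta$, and $\mathcal N$ is either empty or equal to $\Delta$ by Theorem 4.

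Part (a) below is the usual computation for sets of convergence (cf. [13]). Part (b) exploits the classical freedom in the boundary values of a concave function on a Euclidean ball (cf. [12]).

**Theorem 9.** *Let $m\ge2$.*

(a) *If $H$ is separable, then $\mathcal W$ is an $F_\sigma$ subset of $\Delta$ and $\mathcal N$ is an $F_{\sigma\delta}$ subset of $\Delta$.*

(b) *Conversely, let $B\subset A\subset\Delta$, where $A$ is $F_\sigma$ and $B$ is $F_{\sigma\delta}$. Then there is a problem in a separable Hilbert space, with $T_1=\dots=T_m=I$, such that $\mathcal W=A$ and $\mathcal N=B$ for every $\omega\in(0,2)$. If $B=A$, one may take $H=\mathbb R^{m+1}$.*

*Proof.* (a) Write $U$ for the mapping (2) associated with $\alpha$. For fixed $n$ and $x$, the point $U^nx$ depends continuously on $\alpha$. We have $\alpha\in\mathcal W$ if and only if the orbit of $0$ is bounded, so

$$\mathcal W=\bigcup_{N\ge1}\bigcap_{n\ge0}\{\alpha\mid|U^n0|\le N\}.$$

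Since $U$ is nonexpansive, the points with norm convergent orbits form a closed set. Hence, for a countable dense set $H_0\subset H$,

$$\mathcal N=\bigcap_{x\in H_0}\bigcap_{i\ge1}\bigcup_{N\ge1}\bigcap_{n,n'\ge N}\{\alpha\mid|U^nx-U^{n'}x|\le1/i\}.$$

(b) Let $A_0:=A$ and write $B=\bigcap_{k\ge1}A_k$, where each $A_k$ is $F_\sigma$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. The mapping $\alpha\mapsto\hat\alpha:=\alpha/|\alpha|$ is continuous and injective on $\Delta$. The image of $A_k$ is therefore a union of compact subsets $F_{k,1},F_{k,2},\dots$ of the unit sphere. The set

$$(\mathbb B\times\{0\})\cup\{(0,1)\}\cup\bigcup_{i\ge1}\big(F_{k,i}\times\{1/i\}\big)$$

is compact, and so is its convex hull $W_k$. Define

$$\chi_k(y):=\max\{\tau\mid(y,\tau)\in W_k\},\qquad y\in\mathbb B.$$

This function is concave and upper semicontinuous, and $1-|y|\le\chi_k(y)\le1$. As each unit vector is an extreme point of $\mathbb B$,

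$$\chi_k(\hat\alpha)>0\iff\alpha\in A_k. \tag{9}$$

Let $H:=\mathbb R^m\oplus\mathbb R\oplus\bigoplus_{k\ge1}(\mathbb R\oplus\ell^2)$, with points $x=(y,u,(\tau_k,v_k)_{k\ge1})$. Consider the nonempty closed convex sets

$$\begin{aligned}\Omega&:=\{y\in\mathbb B,\ \ e^{-u}\le\chi_0(y),\ \ 0\le\tau_k\le2^{-k}\chi_k(y)\text{ and }v_k\in V\text{ for all }k\ge1\},\\ Q_1&:=\{y=me_1,\ \ (\tau_k,v_k)\in\Gamma\text{ for all }k\ge1\},\\ Q_j&:=\{y=me_j\}\qquad(j\ge2).\end{aligned}$$

Here $L(\alpha)=1$ and $s=\omega$. Up to a constant which depends only on $\alpha$,

$$f_\alpha(x)=\frac12|y-m\alpha|^2+\frac{\alpha_1}2\sum_{k\ge1}d\big((\tau_k,v_k),\Gamma\big)^2.$$

Since $|m\alpha|>1$, the nearest point of $\mathbb B$ to $m\alpha$ is $\hat\alpha$. Every $y$ with $|y|<1$ occurs in a point of $\Omega$ at which the last sum vanishes. Hence the set $Z_\alpha$ of minimizers of $f_\alpha$ over $\Omega$ is given by

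$$y=\hat\alpha,\qquad e^{-u}\le\chi_0(\hat\alpha),\qquad v_k\in V,\qquad\rho(v_k)\le\tau_k\le2^{-k}\chi_k(\hat\alpha). \tag{10}$$

By (9), $Z_\alpha\neq\emptyset$ if and only if $\alpha\in A$. Thus $\mathcal W=A$.

The set $\Omega$ is the product of a set in the variables $(y,u,(\tau_k))$ and the subspace $\bigoplus_kV$. Let $v_k^n$ denote the $v_k$-component of the iterate $x_n$. Lemma 7 and the inequality $s\alpha_1<2$ show that whenever $x_n\in\Omega$,

$$v_k^{n+1}=S_{t_{k,n}}v_k^n\quad\text{for some }t_{k,n}\in[0,1]. \tag{11}$$

Let $\alpha\in A\setminus B$, and choose $k\ge1$ with $\alpha\notin A_k$. By (9) and (10), every point of $Z_\alpha$ has $v_k\in V\cap K=\{0\}$. Start at the point of $\Omega$ with $v_k=w$ and all other components zero. Then $|v_k^n|\ge\eta$ for all $n$ by (11) and Lemma 6. Hence $\alpha\notin\mathcal N$.

Now let $\alpha\in B$, and let $(x_n)$ be any orbit. It converges weakly, so the components $y$, $u$ and $\tau_k$ converge. To treat $v_k$ we use Moreau's interior point argument [11]. Fix $k\ge1$ and put $r_k:=2^{-k}\chi_k(\hat\alpha)$, which is positive by (9). Choose $z\in Z_\alpha$ with $\tau_k=r_k$ and $v_k=0$.

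Replacing the $v_k$-component of $z$ by any $e\in V$ with $|e|\le r_k$ produces another point of $Z_\alpha$, because $\rho(e)\le|e|$. The distance from $x_n$ to this fixed point is nonincreasing, that is,

$$2\langle v_k^n-v_k^{n+1},e\rangle\le|x_n-z|^2-|x_{n+1}-z|^2.$$

Taking the supremum over $e$ and summing, we obtain $\sum_{n\ge1}|v_k^{n+1}-v_k^n|<\infty$. So every component of $x_n$ converges in norm. For $n\ge1$, the $\tau_k$-component lies in $[0,2^{-k}]$, and $|v_k^n|\le|v_k^1|$ by (11) and Lemma 6. By dominated convergence, $(x_n)$ converges in norm. Thus $\mathcal N=B$.

If $B=A$, omit all the variables $(\tau_k,v_k)$. The proof that $\mathcal W=A$ is unchanged, and $\mathcal N=\mathcal W$ because $H=\mathbb R^{m+1}$. □

For instance, with $m=2$ there is a problem for which the algorithm always converges weakly, while all its orbits converge in norm exactly when $\alpha_1/\alpha_2$ is irrational. There is also a problem in $\mathbb R^3$ for which it converges exactly when $\alpha_1/\alpha_2$ is rational. Note that the constructions in Theorems 8 and 9 use the constraint set $\Omega$. We do not claim them for $\Omega=H$.

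The limit of an inconsistent problem need not be continuous in the weights, even when $\Omega$ is compact. In $\mathbb R^m\oplus\mathbb R$, let $Q_j:=\{y=me_j\}$. Fix $\beta\in\Delta$, and let $\Omega$ be the convex hull of $\mathbb B\times\{0\}$ and $x_0:=(\hat\beta,1)$. For $\alpha=\beta$, the point $x_0$ is fixed. For every other $\alpha$, its orbit converges to the unique minimizer $(\hat\alpha,0)$.

Theorem 4 also extends the symmetry criterion of [9, Theorem 8] when $T_j=I$ for all $j$. Suppose that $Z\neq\emptyset$, that $\Omega=-\Omega$, and that $x\mapsto-x$ merely permutes the sets $Q_1,\dots,Q_m$. With equal weights, $U_\lambda$ is nonexpansive, odd and asymptotically regular, so its orbits converge in norm by [1, Theorem 1.1]. Hence they converge in norm for all $\lambda\in\Lambda$, although $U_\lambda$ need no longer be odd.

Since Lemma 3 concerns a single step, the monotonicity of (4) and the bound $2\theta\,d(x_0,Z)$ for the iterates remain valid when the parameters and the selected constraints vary with $n$. It suffices that both orbits use the same constraints at each step, and that $\theta$ be computed from a common upper bound for the numbers $\kappa$. In particular, two runs of relaxed projections onto intersecting closed convex sets, taken in the same arbitrary order from the same point $x_0$ with relaxation parameters $\lambda,\mu\in(0,2)$, satisfy

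$$\sup_n|x_n-y_n|\le2\tanh\Big(\tfrac12\big|\operatorname{artanh}(1-\lambda)-\operatorname{artanh}(1-\mu)\big|\Big)\,d(x_0,Z).$$

For linear subspaces, this inequality follows from the classical Schwarz–Pick lemma, since $x_n$ is then a polynomial in $1-\lambda$ which is suitably bounded on the complex unit disc. Theorem 1 shows that the same inequality holds for convex sets, where the iterates need not even be differentiable in $\lambda$.
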